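# Regularization Matters Exponentially: Sample Complexity of Two-Layer ReLU Nets vs. Their Tangent Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Lee, Liu and Ma gave a distribution in $d$ dimensions on which the $\ell_2$-regularized two-layer relu net needs $O(d)$ samples and the Neural Tangent Kernel (NTK) needs $\Omega(d^2)$. We make this gap exponential. On an explicit distribution with inputs of constant norm and inverse polynomial margin, every global minimizer of the weakly regularized logistic loss has zero test error after $O(d\log d)$ samples. With $2^{\Omega(d)}$ samples, every function in the NTK span of the training data still has classification error close to $1/2$. A variant forces the NTK to use $d^{\Omega(d)}$ samples, which is the most that an inverse polynomial margin allows. Without a margin requirement, the gap is unbounded already in dimension four. The proofs rest on two tools: i) a generalization argument for the regularized net that does not use margin bounds, which we show cannot certify such a gap; ii) a bound on the number of sign changes of a kernel predictor that holds for all coefficient vectors at once.

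## 1 Introduction

A wide neural net trained from a large initialization, without a regularizer, behaves like a kernel method. Its prediction function lies in the span of the training data under the Neural Tangent Kernel (NTK) [2]. Weight decay breaks this correspondence. Wei, Lee, Liu and Ma [1] showed that the difference is visible in sample complexity. On a noisy XOR distribution, the global minimizer of the $\ell_2$-regularized logistic loss has test error $O(\sqrt{d/n})$, while the NTK has constant error until $n=\Omega(d^2)$.

Their comparison is strong on both sides. The upper bound holds however wide the network is. The lower bound concerns classification error and covers every choice of kernel coefficients, even a choice made with full knowledge of the distribution. On their distribution the bound $d^2$ is tight up to logarithms [3], so a larger gap requires different data. This paper asks how large the gap in their comparison can be.

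**Theorem 1.1 (Informal version of Theorem 2.1).** *There is a distribution on $\mathbb R^d$, with input norms in $[1,5]$ and inverse polynomial margin, that the regularized two-layer net learns with zero test error from $O(d\log d)$ samples. With $2^{\Omega(d)}$ samples, every function in the NTK span of the training data has test error at least $0.49$.*

The full statement is a trade-off. At the network budget of [1], namely $O(d)$ samples, it raises the kernel lower bound from $d^2$ to $\exp(\Omega(d\log\log d/\log d))$. At a budget of $d^{1.01}$ samples it gives $d^{\Omega(d)}$. No distribution with inverse polynomial margin can force more than $d^{O(d)}$ (Proposition 4.2).

If the margin may be arbitrarily small and the input norms may vary widely, the gap has no limit.

**Theorem 1.2 (Informal version of Theorem 3.1).** *For every $d\ge4$ and every $M$, there is a distribution on $\mathbb R^d$ that the regularized net of any width at least four learns with zero test error from $O(1)$ samples, while the NTK needs more than $M$ samples.*

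The upper bound of [1] passes through a margin-based generalization bound. That route cannot give our results: if a population margin certifies that $n$ samples suffice for the net, then $e^{O(\sqrt n)}$ samples suffice for the NTK (Section 4.1). We show instead that a small fraction of low-noise examples makes the regularizer suppress the weights on the noise coordinates.

### 1.1 Additional Related Work

Several later works make the XOR upper bound algorithmic. Glasgow [4] proves that SGD succeeds with $d\,\mathrm{polylog}(d)$ samples. Suzuki et al. [5] learn parities of fixed order $j$ from a number of samples linear in $d$, using mean-field Langevin dynamics. For these parities, rotation-invariant kernels need about $d^j$ samples in squared loss [6, 7].

Exponential lower bounds for fixed features are known in other models. Yehudai and Shamir [8] and Kamath et al. [9] treat a single neuron in squared loss. Daniely and Malach [10] treat parities in hinge loss, with a bound on the predictor's norm. Malach et al. [11] compare kernels with specially designed differentiable models in squared loss. These bounds do not control the sign of a predictor with unrestricted coefficients, and [9] describes a circuit complexity barrier to doing so for general feature maps. On the network side, Ardeshir et al. [12] show that minimum-norm two-layer interpolants learn the full parity from $O(d^3)$ samples.

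More recently, Barzilai [13] separates the running time of a trained network from the dimension needed to sign-represent a class exactly. Ganguli and Constantinescu [14] compare NTK regression on a deep sawtooth with a minimax rate. To our knowledge, no exponential gap was previously known in the setting of [1].

Our construction borrows two ideas. Mixing an easy component into a hard distribution appears in [10, 11]. Thin parallel clusters, or narrow bands of the sphere, appear in the lower bounds of [15, 16]. Counting sign changes goes back to Minsky and Papert [17]. Other tools are credited where they are used.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\bar x=x/\|x\|$, $[t]_+=\max(t,0)$ and $[k]=\{1,\dots,k\}$. A pair $(s,z)\in\mathbb R^2\times\mathbb R^{d-2}$ is viewed as a vector in $\mathbb R^d$. The test error of $f$ is $\mathrm{err}(f)=\Pr[yf(x)\le0]$. Logarithms are natural unless a base is shown.

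## 2 An Exponential Gap Between the Regularized Neural Net and the NTK

We first define the distribution $\mathcal D_k$. Fix $\varepsilon\in(0,1/2)$ and an integer $k\le d^2$. Let
$$s(\varphi)=(\cos\varphi,\sin\varphi),\qquad \tau=d^{-4},\qquad \sigma=d^{-13}.$$
Draw $a$ uniformly from $[k]$ and, independently, $z$ uniformly from the unit sphere of $\mathbb R^{d-2}$. Set
$$y=(-1)^a,\qquad x=\begin{cases}(s(a\tau),\ \sigma z)&\text{with probability }\varepsilon\quad\text{(low noise)},\\ (4s(a\tau),\ 3z)&\text{with probability }1-\varepsilon\quad\text{(high noise)}.\end{cases}$$
Thus the signal consists of $k$ points on a short arc, with alternating labels. We have not optimized any exponents.

The network and the loss are those of [1]. For width $m$ and parameters $\Theta=(w_j,u_j)_{j\le m}$,
$$f^{\rm NN}(x;\Theta)=\sum_{j=1}^m w_j[u_j^\top x]_+,\qquad L_\lambda(\Theta)=\frac1n\sum_{i=1}^n\log\bigl(1+e^{-y_if^{\rm NN}(x_i;\Theta)}\bigr)+\lambda\|\Theta\|^2 .$$

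The NTK with initialization scales $r_w,r_u$ is a positive multiple of
$$K(x',x)=\|x'\|\,\|x\|\,\kappa(\bar x'^\top\bar x),\qquad \kappa(t)=\sum_{j\ge0}\kappa_jt^j. \tag{2.1}$$
Here $\kappa$ is the convex combination, with weights proportional to $r_w^2$ and $r_u^2$, of
$$\kappa_{\rm grad}(t)=\frac t2+\frac{t\arcsin t}{\pi}\qquad\text{and}\qquad \kappa_{\rm relu}(t)=\kappa_{\rm grad}(t)+\frac{\sqrt{1-t^2}}{\pi}.$$
A kernel predictor is a function $f^{\rm kernel}(x;\beta)=\sum_{i=1}^n\beta_iK(x_i,x)$ with $\beta\in\mathbb R^n$.

**Theorem 2.1.** *There are $c,C>0$, depending only on $\varepsilon$, such that the following holds for $d\ge C$ and $C\le k\le d^2$. Draw $n$ independent samples from $\mathcal D_k$.*

*(i) If $n\le\binom{d+k}{k}^{c}$, then with probability at least $1-d^{-5}$,*
$$\mathrm{err}\bigl(f^{\rm kernel}(\cdot;\beta)\bigr)\ge\tfrac12-\varepsilon\qquad\text{for all }\beta\in\mathbb R^n .$$

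*(ii) If $\delta\in(0,1)$ and $n\ge(8k/\varepsilon)\log(k/\delta)$, then with probability at least $1-\delta$ the following holds for all $m\ge k$ and $0<\lambda\le d^{-65}$. Every $\Theta$ with $L_\lambda(\Theta)\le\min L_\lambda+\lambda^{3/2}$ satisfies*
$$\mathrm{err}\bigl(f^{\rm NN}(\cdot;\Theta)\bigr)=0 .$$

For fixed $\varepsilon$ and $\delta$, this gives the following sample complexities.

| Distribution | Regularized net | NTK |
|---|---|---|
| XOR distribution of [1] | $O(d)$ | $\Omega(d^2)$ |
| $k$ a large constant | $O(k\log k)$ | $d^{\Omega(k)}$ |
| $k=\lfloor d/\log d\rfloor$ | $O(d)$ | $\exp(\Omega(d\log\log d/\log d))$ |
| $k=d$ | $O(d\log d)$ | $2^{\Omega(d)}$ |
| $k=\lceil d^{1+\alpha}\rceil$, fixed $0<\alpha\le1$ | $O(d^{1+\alpha}\log d)$ | $d^{\Omega(d)}$ |

Part (i) is proved for a larger class of kernels. The class includes the fully connected bias-free relu NTK of any fixed depth, and the Gaussian kernel of any fixed bandwidth on normalized inputs.

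The gap comes from how the two learners use the low-noise examples. For the net, they determine a function of the first two coordinates, and this function also classifies the high-noise examples. The kernel is analytic at the relevant pairs of points. It can oscillate $k$ times on a short arc only through cancellations of high order, and even the tiny noise $\sigma z$ destroys those cancellations.

*Proof techniques for the upper bound.* Given a minimizer, we delete its weights on the noise coordinates and rescale slightly. No low-noise example loses margin. The high-noise examples carry four times the signal, so their loss is then negligible. By optimality the deleted weights must have been small. Section 4 states this in general form.

*Proof techniques for the lower bound.* Fix the noise vector of a high-noise test point, and view the predictor as an analytic function of the angle $\varphi$. By Jensen's formula, many zeros on a short arc force its value at $\varphi=0$ to be extremely small. We rule this out for most noise vectors and every $\beta$. Like [1], we combine a polynomial approximation with anti-concentration. Here the degree grows with $k$, and the approximation error must be smaller than the loss in the anti-concentration inequality. We achieve this by expanding the predictor on a random subsphere of very small radius.

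## 3 Without a Margin Requirement the Gap Is Unbounded

Call a kernel $K$ on $\mathbb R^d\setminus\{0\}$ *homogeneous and analytic* if it has two properties:

- For some real $\alpha$, we have $K(c'x',cx)=(cc')^\alpha K(x',x)$ for all $c,c'>0$.
- It is real-analytic at every linearly independent pair $(x',x)$.

Rotation invariance is not required. Examples are the fully connected bias-free relu NTKs of every depth, and the Gaussian, Laplace and polynomial kernels on normalized inputs.

**Theorem 3.1.** *Let $d\ge4$, let $K$ be homogeneous and analytic, and let $M$ be a positive integer. There is a distribution with bounded support for which the following hold.*

*(i) For every training set of $n\le M$ points from the support and every $\beta$, we have $\mathrm{err}(f^{\rm kernel}(\cdot;\beta))\ge0.24$.*

*(ii) For every $n$, with probability at least $1-4e^{-n/3200}$, every global minimizer of $L_\lambda$ has zero test error, for all $m\ge4$ and $0<\lambda\le\lambda_0$. Here $\lambda_0>0$ is a universal constant.*

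On this distribution the constant predictor $+1$ has error $0.25$, so the kernel gains almost nothing from its samples.

The signal lies near $\pm e_1$ and $\pm e_2$, and its amplitude ranges over many dyadic scales. The labels agree on the first antipodal pair and differ on the second. At all but a bounded number of scales, a kernel predictor is dominated by one homogeneous term of its Taylor series. That term is either even or odd, so it errs on one of the two pairs. The proof is in Appendix B.

## 4 A Weak Regularizer Suppresses the Noise Weights

Both upper bounds follow from one deterministic statement. Let $s_1,\dots,s_k\in\mathbb R^2$ have labels $y^{(1)},\dots,y^{(k)}\in\{\pm1\}$. Suppose that a network $\Theta^\circ$ on $\mathbb R^2$ of width $m_0$ satisfies
$$y^{(a)}f^{\rm NN}(s_a;\Theta^\circ)\ge1\ \text{ for all }a,\qquad \|\Theta^\circ\|^2\le H_0,$$
where $H_0\ge1$. Fix $R\ge1$ and $\rho_0\ge4$, and put $\sigma_0=1/(64H_0^2R)$ and $q=3\rho_0/8$. An example with label $y^{(a)}$ is called

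- *low-noise of type $a$* if $x=(s_a,\zeta)$ with $\|\zeta\|\le\sigma_0$;
- *high-noise of type $a$* if $x=\rho\,(s,\zeta)$ with $\rho\ge\rho_0$, $\|s-s_a\|\le1/(8H_0)$ and $\|\zeta\|\le R$.

**Theorem 4.1.** *Suppose that the training set consists of such examples and contains at least $\nu n$ low-noise examples of each type, where $0<\nu\le1$. Let $m\ge m_0$ and*
$$0<\lambda\le\Bigl(\frac{\nu}{16H_0}\Bigr)^8,\qquad \lambda^{q-1}\le\frac1{64H_0R^2}. \tag{4.1}$$
*Then every $\Theta$ with $L_\lambda(\Theta)\le\min L_\lambda+\lambda^q$ correctly classifies all low-noise and high-noise examples, whether or not they appear in the training set.*

The noise may be adversarial, and the dimension plays no role. The proof compares $\Theta$ with rescaled networks, a device used in [19] and [1] to prove convergence to the maximum margin.

### 4.1 Limits Imposed by a Margin

Say that a distribution on nonzero inputs has *margin* $\gamma\in(0,1]$ if some network with $\|\Theta\|=1$ satisfies $yf^{\rm NN}(\bar x;\Theta)\ge\gamma$ almost surely. The next bound follows from standard ways of approximating a neuron in a kernel space [22, 23, 24]. We include it to put Theorem 2.1 in context.

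**Proposition 4.2.** *On a distribution with margin $\gamma$, a uniformly random iterate of the kernel perceptron, run with the NTK on $n$ normalized samples, has expected test error at most*
$$\frac1n\min\bigl\{(3/\gamma)^{d+2},\ e^{O(1/\gamma)}\bigr\}.$$

The distribution $\mathcal D_k$ has margin at least $d^{-7}$ (Section A.2). By the first term, the NTK sample complexity in the last row of the table is $d^{\Theta(d)}$. Up to the constant in the exponent, this is the largest possible for an inverse polynomial margin.

The second term explains why a new upper bound argument is needed. The margin bound $O(1/(\gamma\sqrt n))$ is informative only when $n\gtrsim\gamma^{-2}$. In that case the NTK learns from $e^{O(\sqrt n)}$ samples. Theorem 2.1 with $k=d$ gives a gap of $n$ versus $e^{\Omega(n/\log n)}$.

## 5 Conclusion

The sample complexity gap between a regularized two-layer net and its NTK can be exponential under an inverse polynomial margin, and it is unbounded in general. As in the comparison theorem of [1], our statements concern minimizers of the loss. We do not prove that gradient descent on a finite network finds them. It also remains open whether the logarithm in the comparison $O(d\log d)$ versus $2^{\Omega(d)}$ can be removed while keeping an inverse polynomial margin.

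## A Proofs for Section 2

### A.1 The Kernel Lower Bound

Both $\kappa_{\rm grad}$ and $\kappa_{\rm relu}$ have nonnegative Taylor coefficients, linear coefficient $1/2$, and value $1$ at $t=1$. For $j=2i+2$, their coefficients of $t^j$ are respectively
$$\frac{\binom{2i}{i}4^{-i}}{\pi(j-1)}\qquad\text{and}\qquad\frac{\binom{2i}{i}4^{-i}}{\pi j(j-1)}.$$
Since $\binom{2i}{i}4^{-i}\ge1/(2i+1)$, every two-layer NTK satisfies
$$\kappa_1=\tfrac12,\qquad \kappa_j\ge\frac1{\pi j^3}\quad\text{for even }j\ge2. \tag{A.1}$$
The following theorem, with $j_0=4$, therefore contains Theorem 2.1(i).

**Theorem A.1.** *Let $K$ have the form (2.1), with all $\kappa_j\ge0$, $\kappa(1)=1$, and $\kappa_j\ge j^{-2j}$ for all even $j\ge j_0$. Then Theorem 2.1(i) holds for $K$, with $C$ depending on $\varepsilon$ and $j_0$.*

The Gaussian profile $e^{\theta(t-1)}$ satisfies the hypothesis for any fixed $\theta>0$. So does the normalized profile of a deep relu NTK. It is a sum of power series with nonnegative coefficients, one of which is an iterate of $\kappa_{\rm relu}$. That iterate dominates a constant multiple of $\kappa_{\rm relu}$ coefficientwise.

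**Choice of parameters.** Throughout, $d$ and $k$ are large in terms of $\varepsilon$ and $j_0$. Set
$$\ell=2\lfloor\varepsilon k/400\rfloor,\qquad J=\lceil400/\varepsilon\rceil,\qquad c=1/(12J).$$
Then $\ell$ is even, $\max(14,j_0)\le\ell\le\varepsilon k/200$, and $k\le J\ell$. Let $N_r$ be the dimension of the space of spherical harmonics of degree $r$ in $p=d-3$ variables. The standard formula for $N_r$ gives
$$\binom{d-5+\ell}{\ell}\le N_\ell\le d^\ell .$$
For positive integers $a\le b$,
$$\binom{Ja+Jb}{Ja}\le\Bigl(\frac{e(a+b)}a\Bigr)^{Ja}\le\Bigl(\frac{a+b}a\Bigr)^{3Ja}\le\binom{a+b}a^{3J}.$$
Taking $\{a,b\}=\{\ell,d-5\}$ gives $\binom{d+k}k\le N_\ell^{3J}$. Also $\binom{d+k}k\le(k+1)^d\le d^{3d}$. The assumption on $n$ thus implies
$$n\le N_\ell^{1/4},\qquad n\le d^{d/6}. \tag{A.2}$$

**The predictor on high-noise points.** Let $\varphi_i=a_i\tau\in(0,d^{-2}]$ and $z_i$ be the angle and the unit noise vector of $x_i$. We condition on the angles and noise levels, which leaves the $z_i$ independent and uniform.

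The choice $\beta=0$ has error one. Otherwise we absorb $\|x_i\|$ into $\beta_i$ and rescale so that $\|\beta\|_1=1$. At the test point $(4s(\varphi),3z)$, the predictor is then a positive multiple of
$$F(\varphi,z)=\sum_{i=1}^n\beta_i\,\kappa\bigl(A_i\cos(\varphi-\varphi_i)+B_i\,z^\top z_i\bigr).$$
Here $(A_i,B_i)=(16/25,\,9/25)$ if $x_i$ has high noise, and $(A_i,B_i)=(4/5,\,3\sigma/5)/\sqrt{1+\sigma^2}$ otherwise. In both cases
$$\frac\sigma2\le B_i\le A_i\cos\varphi_i,\qquad A_i+B_i\Bigl(1-\frac1d\Bigr)\le1-\frac1{3d}. \tag{A.3}$$

Call a unit vector $z$ *separated* if $|z^\top z_i|\le1-1/d$ for all $i$. For uniform $z$, the density of $z^\top z_i$ at $t$ is at most $\sqrt d\,(1-t^2)^{(d-5)/2}$. So for every training set,
$$\Pr_z[z\text{ is not separated}]\le n\cdot\frac2d\sqrt d\,\Bigl(\frac2d\Bigr)^{(d-5)/2}\le n\,d^{-d/3}\le d^{-d/6}. \tag{A.4}$$

The theorem follows from two lemmas. The first says that many zeros force a small value.

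**Lemma A.2.** *If $z$ is separated and $F(\cdot,z)$ has $N$ distinct zeros in $(0,k\tau]$, then $|F(0,z)|\le d^{-N}$.*

The second says that very small values are rare.

**Lemma A.3.** *With probability at least $1-d^{-5}$ over $z_1,\dots,z_n$, every $\beta$ with $\|\beta\|_1=1$ satisfies*
$$\Pr_z\bigl[|F(0,z)|\ge d^{-76\ell}\bigr]\ge1-2/d .$$

*Proof of Theorem A.1.* Work on the event of Lemma A.3 and fix $\beta$. By (A.4), with probability at least $1-3/d$, the vector $z$ is separated and $|F(0,z)|\ge d^{-76\ell}$. For such $z$, Lemma A.2 shows that $F(\cdot,z)$ has at most $76\ell$ zeros in $(0,k\tau]$.

Consider the $k$ high-noise test points with this $z$, and pair their indices as $(1,2),(3,4),\dots$. If both members of a pair are classified correctly, then $F(\cdot,z)$ has a zero strictly between their angles. So at least $\lfloor k/2\rfloor-76\ell$ of these points are misclassified. Since $76\ell\le0.38\,\varepsilon k$, the test error is at least
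$$(1-\varepsilon)\Bigl(1-\frac3d\Bigr)\Bigl(\frac12-0.38\,\varepsilon-\frac1k\Bigr)\ge\frac12-0.88\,\varepsilon-\frac1k-\frac3{2d}\ge\frac12-\varepsilon.\qquad\square$$

*Proof of Lemma A.2.* For complex $\varphi$ with $|\varphi|\le1/d$, we have $|\cos(\varphi-\varphi_i)|\le\cosh(1/d)\le1+d^{-2}$. By (A.3), every argument of $\kappa$ has modulus at most $1-1/(3d)+d^{-2}<1$. On the open unit disc, $\kappa$ is holomorphic and bounded by $1$. Hence $F(\cdot,z)$ is holomorphic near the closed disc of radius $1/d$ and bounded by $1$ on it. If $F(0,z)\neq0$, Jensen's formula gives $|F(0,z)|\le(dk\tau)^N\le d^{-N}$. $\square$

Lemma A.3 uses an anti-concentration inequality of Remez type. Such inequalities are classical (see [18]), and we prove the form we need at the end of this subsection.

**Lemma A.4.** *Let $d$ be large, and let $P$ be a polynomial of degree at most $D$ on the unit sphere of $\mathbb R^{d-3}$, where $D\ge1$. For uniform $v$ on this sphere,*
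$$\Pr\bigl[|P(v)|<d^{-8D}\max|P|\bigr]\le1/d .$$

We also use the Gegenbauer polynomials $G_r$ for the sphere of $\mathbb R^p$, normalized by $G_r(1)=1$. For unit vectors $v',v''$ and uniform $v$, they satisfy
$$\mathbb E_v\bigl[G_r(v^\top v')\,G_{r'}(v^\top v'')\bigr]=\mathbf 1[r=r']\,\frac{G_r(v'^\top v'')}{N_r}. \tag{A.5}$$
They also satisfy the recurrence
$$tG_r(t)=\frac{r+p-2}{2r+p-2}\,G_{r+1}(t)+\frac r{2r+p-2}\,G_{r-1}(t).$$
By the recurrence, every monomial $t^j$ is a nonnegative combination of the $G_r$, and the coefficient of $G_\ell$ in $t^\ell$ is at least $2^{-\ell}$. The idea of comparing a Gegenbauer Gram matrix with the identity, used in Step 1 below, comes from [6].

*Proof of Lemma A.3.* Let $h=d^{-40}$. Generate $z$ as
$$z=\sqrt{1-h^2}\;z_0+hv,$$
where $z_0$ is uniform on the unit sphere of $\mathbb R^{d-2}$ and $v$ is uniform on the unit sphere of $z_0^\perp$. By rotation invariance, $z$ is uniform. Decompose the training noise vectors as
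$$z_i=(z_0^\top z_i)\,z_0+\xi_iv_i,\qquad \xi_i=\sqrt{1-(z_0^\top z_i)^2}.$$
Given $z_0$, the $v_i$ are independent and uniform on the unit sphere of $z_0^\perp$.

*Step 1: an event that does not depend on $\beta$.* Let $\mathbf G$ be the $n\times n$ matrix with entries $G_\ell(v_i^\top v_{i'})$. Call $z_0$ *good* if it is separated and $\mathbf G\succeq I/2$. By (A.5), $\mathbb E\|\mathbf G-I\|_F^2\le n^2/N_\ell$. By Markov's inequality, (A.2) and (A.4), the probability over $z_0$ and the sample that $z_0$ is not good is at most
$$d^{-d/6}+4N_\ell^{-1/2}\le d^{-6}.$$
The last step uses $N_\ell\ge(d/14)^{14}$, which holds because $\ell\ge14$.

A second use of Markov's inequality shows that, with probability at least $1-d^{-5}$ over the sample, $\Pr_{z_0}[z_0\text{ is not good}]\le1/d$. Fix such a sample, a good $z_0$, and any $\beta$ with $\|\beta\|_1=1$. It remains to prove that $|F(0,z)|\ge d^{-76\ell}$ with probability at least $1-1/d$ over $v$.

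*Step 2: polynomial approximation.* We have $F(0,z)=\sum_i\beta_i\kappa(b_i+\eta_iv^\top v_i)$, where
$$b_i=A_i\cos\varphi_i+B_i\sqrt{1-h^2}\,z_0^\top z_i,\qquad \eta_i=B_ih\xi_i .$$
Since $z_0$ is separated, $\xi_i\ge d^{-1/2}$. Together with (A.3), this gives
$$0\le b_i\le1-\frac1{3d},\qquad \frac{\sigma h}{2\sqrt d}\le\eta_i\le h .$$
Expand $\kappa(b_i+t)=\sum_jc_{ij}t^j$. Since $b_i\ge0$ and all $\kappa_j\ge0$, we have $c_{ij}\ge\kappa_j\ge0$ and $\sum_jc_{ij}(1-b_i)^j=\kappa(1)=1$. Define
$$P(v)=\sum_{i=1}^n\beta_i\sum_{j=0}^{2\ell}c_{ij}\,\eta_i^j\,(v^\top v_i)^j .$$
Since $h\le3dh\,(1-b_i)$ and $3dh<1$,
$$|F(0,z)-P(v)|\le\max_i\sum_{j>2\ell}c_{ij}h^j\le(3dh)^{2\ell}\le d^{-76\ell}. \tag{A.6}$$

*Step 3: the polynomial is not uniformly small.* The harmonic component of $P$ of degree $\ell$ is $\sum_i\beta_i\gamma_iG_\ell(v^\top v_i)$. Each monomial contributes a nonnegative amount to $\gamma_i$. Keeping only the monomial of degree $\ell$, and using $\ell\le d^2$, we get
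$$\gamma_i\ge\kappa_\ell\,(\eta_i/2)^\ell\ge d^{-4\ell}\,d^{-54\ell}=d^{-58\ell}.$$
We now use (A.5), $\mathbf G\succeq I/2$ and $\sum_i\beta_i^2\ge1/n$:
$$\mathbb E_vP(v)^2\ge\frac1{2N_\ell}\sum_i\beta_i^2\gamma_i^2\ge\frac{d^{-116\ell}}{2nN_\ell}\ge d^{-118\ell}.$$
The last inequality holds because $2nN_\ell\le N_\ell^2\le d^{2\ell}$. Hence $\max|P|\ge d^{-59\ell}$.

*Step 4: anti-concentration.* By Lemma A.4 with $D=2\ell$, we have $|P(v)|\ge d^{-75\ell}$ with probability at least $1-1/d$. On that event, (A.6) gives $|F(0,z)|\ge d^{-75\ell}-d^{-76\ell}\ge d^{-76\ell}$. $\square$

*Proof of Lemma A.4.* Assume that $P$ is not identically zero, and let $v_*$ maximize $|P|$. Write $v=v_*\cos\theta+v'\sin\theta$, with $v'$ a unit vector orthogonal to $v_*$. The angle $\theta\in[0,\pi]$ is independent of $v'$ and has density at most $\sqrt d$.

For fixed $v'$, we have $|P(v)|=|Q(e^{\mathrm i\theta})|$ for a complex polynomial $Q$ of degree at most $2D$. If $\zeta_j$ are its roots, then
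$$\frac{\max|P|}{|P(v)|}=\prod_j\frac{|1-\zeta_j|}{|e^{\mathrm i\theta}-\zeta_j|}\le\prod_{j=1}^{2D}X_j,\qquad X_j=1+\frac2{|e^{\mathrm i\theta}-\zeta_j|}.$$
Here we pad the product with factors $X_j=1$ if there are fewer than $2D$ roots.

If $\zeta'$ is a point of the unit circle nearest to $\zeta_j$, then $|e^{\mathrm i\theta}-\zeta_j|\ge|e^{\mathrm i\theta}-\zeta'|/2$. So $\int_0^\pi X_j^{1/2}\,d\theta\le C_1$ for a universal constant $C_1$. By the AM-GM inequality,
$$\mathbb E\Bigl[\Bigl(\frac{\max|P|}{|P(v)|}\Bigr)^{1/(4D)}\Bigr]\le\frac1{2D}\sum_{j=1}^{2D}\mathbb E X_j^{1/2}\le C_1\sqrt d .$$
Markov's inequality at level $d^2$ bounds the probability in the lemma by $C_1d^{-3/2}\le1/d$. $\square$

### A.2 Proof of Theorem 2.1

Part (i) follows from Theorem A.1. For part (ii), we first fit the signal with $k$ neurons. Let $u_b=(-\sin b\tau,\cos b\tau)$ for $0\le b<k$, and let $g(s)=\sum_bc_b[u_b^\top s]_+$. For $-1\le a\le k$,
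$$g_a:=g(s(a\tau))=\sum_{0\le b<a}c_b\sin((a-b)\tau).$$
Thus $g_{-1}=g_0=0$, and
$$g_{a+1}-2g_a\cos\tau+g_{a-1}=c_a\sin\tau\qquad(0\le a<k).$$
We can therefore choose the $c_a$ so that $g_a=(-1)^a$ for all $a\in[k]$, with $|c_a|\le4/\sin\tau\le5/\tau$.

Splitting each $|c_b|$ evenly between the two layers gives a network of squared norm $2\sum_b|c_b|\le10d^6$. Extended by zero weights on the noise coordinates, it satisfies $yf^{\rm NN}(\bar x)\ge4/5$ on the support of $\mathcal D_k$. This proves that $\mathcal D_k$ has margin at least $d^{-7}$.

Now apply Theorem 4.1 with
$$s_a=s(a\tau),\quad m_0=k,\quad H_0=10d^6,\quad R=1,\quad \rho_0=4,\quad \nu=\frac{\varepsilon}{2k}.$$
Then $q=3/2$. For large $d$ we have $\sigma\le\sigma_0=1/(6400\,d^{12})$, so every example has one of the required forms. Both conditions in (4.1) hold for $\lambda\le d^{-65}$, because $(\nu/(16H_0))^8\ge(\varepsilon/320)^8d^{-64}$ and $64H_0R^2=640\,d^6$.

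The number of low-noise examples of a given type is binomial with mean $\varepsilon n/k$. By the Chernoff bound, all $k$ of these counts are at least $\nu n$ except with probability at most $ke^{-\varepsilon n/(8k)}\le\delta$. On this event Theorem 4.1 gives zero test error. $\square$

## B Proofs for Section 3

We use a theorem of Fefferman and Narasimhan [20]; see also [21]. All balls in its statement are complex and centered at the origin.

**Theorem B.1 (Fefferman–Narasimhan).** *Let $F_{1,\omega},\dots,F_{M,\omega}$ be holomorphic on a ball of radius greater than $1$ in $\mathbb C^2$, and let them depend real-analytically on a parameter $\omega$ in an open subset $U$ of a Euclidean space. For every compact $U_0\subset U$ there is $\Gamma\ge1$ such that*
$$\sup_{\|\xi\|\le1}|F(\xi)|\le\Gamma\sup_{\|\xi\|\le1/2}|F(\xi)| \tag{B.1}$$
*for all $\omega\in U_0$ and all $F$ in the span of $F_{1,\omega},\dots,F_{M,\omega}$.*

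Let $(s_1,s_2,s_3,s_4)=(e_1,-e_1,e_2,-e_2)$, with labels $(+1,+1,+1,-1)$. Draw $a$ uniformly from $[4]$ and $\Delta$ uniformly from the disc of radius $1/64$ in $\mathbb R^2$. Put $v=(s_a+\Delta)/2$ and $y=y^{(a)}$. The next lemma shows that a function satisfying (B.1) fails on this problem at most scales.

**Lemma B.2.** *For every $\Gamma\ge1$ there is a positive integer $L_0$ with the following property. Let $F$ be holomorphic near the closed unit ball of $\mathbb C^2$, be real at real points, and satisfy (B.1). Then for all but at most $L_0$ integers $i\ge1$,*
$$\Pr\bigl[yF(2^{-i}v)\le0\bigr]\ge0.99/4 .$$

*Proof of Theorem 3.1.* Choose a set $Z$ of $100M$ pairwise linearly independent unit vectors in $\mathbb R^{d-2}$. For $z\in Z$, define the compact set
$$X_z=\{(s_a,0):a\in[4]\}\ \cup\ \{(\xi,z'):\xi\in\mathbb R^2,\ \|\xi\|\le1,\ z'\in Z\setminus\{z\}\}.$$
Every point of $X_z$ is linearly independent of $(0,z)$, so $K$ is real-analytic near $X_z\times\{(0,z)\}$. By compactness there is $r\in(0,1]$, common to all $z\in Z$, such that $\xi\mapsto K(x',(r\xi,z))$ extends holomorphically to $\|\xi\|<2$. The extension is jointly analytic in $\xi$ and $x'$, for $x'$ in a neighborhood of $X_z$.

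Apply Theorem B.1 with parameter $\omega=(x_1',\dots,x_M')$ and $U_0=X_z^M$, and take the largest constant over $z\in Z$. This gives a single $\Gamma$ such that (B.1) holds for all functions
$$F(\xi)=\sum_{j=1}^M\beta_jK\bigl(x_j',(r\xi,z)\bigr),\qquad z\in Z,\quad x_j'\in X_z,\quad\beta\in\mathbb R^M. \tag{B.2}$$

Take $L_0$ from Lemma B.2, and put $L=100L_0$ and $R=2^{L+1}/r$. Choose $\rho_0\ge4$ so large that $2^{1-3\rho_0/8}\le1/(512R^2)$. To define the distribution, draw $(a,v,y)$ as above. Independently, draw $i$ uniformly from $[L]$ and $z$ uniformly from $Z$. Set
$$x=\begin{cases}(s_a,\ 0)&\text{with probability }0.01,\\ \rho_0R\,(r2^{-i}v,\ z)&\text{with probability }0.99.\end{cases}$$

*Part (i).* At least a $0.99$ fraction of the vectors $z\in Z$ do not occur in the training set. For such a $z$, every training point is a positive multiple of a point of $X_z$. By homogeneity, the predictor at $\rho_0R\,(r2^{-i}v,z)$ equals $F(2^{-i}v)$ for one function $F$ of the form (B.2). The conclusion of Lemma B.2 holds for at least a $0.99$ fraction of $i\in[L]$. The test error is therefore at least $0.99^4/4>0.24$.

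*Part (ii).* The network
$$[e_1^\top s]_++[-e_1^\top s]_++[e_2^\top s]_+-[-e_2^\top s]_+$$
fits the four signal points with margin $1$, so we may take $m_0=4$ and $H_0=8$. An example of the second kind equals $\rho\,(s_a+\Delta,\zeta)$, where
$$\rho=2^{L-i}\rho_0\ge\rho_0,\qquad\|\zeta\|=2^{i+1}/r\le R,\qquad\|\Delta\|\le1/(8H_0).$$
It is therefore a high-noise example in the sense of Section 4.

By the Chernoff bound, each point $(s_a,0)$ occurs at least $n/800$ times, except with total probability at most $4e^{-n/3200}$. With $\nu=1/800$ and $\lambda_0=(\nu/128)^8$, both conditions in (4.1) hold for all $\lambda\le\lambda_0$. Theorem 4.1 completes the proof. $\square$

*Proof of Lemma B.2.* The case $F=0$ is trivial. Otherwise let $S>0$ be the supremum of $|F|$ on the complex unit ball. Write $F=\sum_jF_j$, with $F_j$ a homogeneous polynomial of degree $j$, and let $m_j$ be the supremum of $|F_j|$ on that ball. Cauchy's estimate gives $m_j\le S$.

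Fix an integer $D$ with $2^D\ge2\Gamma$. By (B.1),
$$S/\Gamma\le\sum_jm_j2^{-j}\le2\max_{j\le D}m_j+2^{-D}S,$$
so $\max_{j\le D}m_j\ge S/(4\Gamma)$.

Consider the homogeneous polynomials $P$ of degree at most $D$ with supremum $1$ on the complex unit ball. There is $\theta\in(0,1)$, depending only on $D$, such that every such $P$ satisfies
$$\Pr\bigl[|P(v)|\ge\theta\mid a\bigr]\ge0.99\qquad\text{for each }a .$$
Indeed, these polynomials form a compact set. If no such $\theta$ existed, a limit of counterexamples would be a nonzero polynomial vanishing on a subset of $\mathbb R^2$ of positive area.

We claim that for all but a bounded number of scales $t=2^{-i}$, some $j\le D$ satisfies
$$\sum_{j'\ne j}m_{j'}t^{j'}<\theta\,m_jt^j. \tag{B.3}$$
Let $j$ maximize $m_jt^j$ over $j\le D$, so that $m_jt^j\ge St^D/(4\Gamma)$.

- The terms with $j'>D$ sum to at most $2St^{D+1}\le8\Gamma t\,m_jt^j$. This is less than $(\theta/2)m_jt^j$ once $t<\theta/(16\Gamma)$.
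- The other $D$ terms sum to at most $(\theta/2)m_jt^j$, unless the ratio of two nonzero terms of degree at most $D$ lies in $[\theta/(2D),\,2D/\theta]$. Each such ratio is a geometric sequence in $i$ whose quotient is at least $2$ or at most $1/2$. It lies in that interval for at most $2\log_2(2D/\theta)+1$ values of $i$.

So (B.3) fails for at most $L_0$ values of $i$, where $L_0$ depends only on $\Gamma$.

Fix a scale at which (B.3) holds. Since $\|v\|\le1$, whenever $|F_j(v)|\ge\theta m_j$ the values $F(\pm tv)$ have the signs of $(\pm1)^jF_j(v)$. The map $v\mapsto-v$ exchanges the conditional laws of types $1$ and $2$, and also those of types $3$ and $4$.

If $j$ is odd, the predictions at $tv$ and $-tv$ differ, while types $1$ and $2$ have the same label. If $j$ is even, the predictions agree, while types $3$ and $4$ have different labels. In either case, the conditional errors of two types sum to at least $0.99$. Each type has probability $1/4$, which proves the lemma. $\square$

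## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Put $\Lambda=\log(1/\lambda)$. By (4.1), $\Lambda\ge2$. We use repeatedly that a network with squared norm $H$ computes an $(H/2)$-Lipschitz function.

*Step 1: a bound on the norm.* Extend $\Theta^\circ$ by zeros to dimension $d$ and width $m$. Its margin is at least $1$ on low-noise examples, and at least $\rho_0(1-1/16)\ge1$ on high-noise examples. So $\sqrt\Lambda\,\Theta^\circ$ has logistic loss at most $\lambda$ on every example. Therefore
$$L_\lambda(\Theta)\le\lambda+\lambda H_0\Lambda+\lambda^q\le2H_0\Lambda\lambda . \tag{C.1}$$
In particular, $H:=\|\Theta\|^2\le2H_0\Lambda$.

Split $u_j=(u_j',u_j'')\in\mathbb R^2\times\mathbb R^{d-2}$, and define
$$g(s)=\sum_jw_j[u_j'^\top s]_+,\qquad \mu=\min_ay^{(a)}g(s_a),\qquad V=\sum_j|w_j|\,\|u_j''\|,\qquad Q=\sum_j\|u_j''\|^2 .$$
Then
$$|f^{\rm NN}((s,\zeta);\Theta)-g(s)|\le V\|\zeta\|,\qquad V\le H/2\le H_0\Lambda,\qquad V^2\le HQ. \tag{C.2}$$

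*Step 2: the signal part has a large margin.* We claim that $\mu\ge\Lambda/2$. Otherwise, by (C.2), at least $\nu n$ training examples have margin at most $\mu+\sigma_0V\le3\Lambda/4$. Each of them has loss at least $\lambda^{3/4}/2$. Using (C.1), the inequality $\Lambda\le3\lambda^{-1/8}$ and (4.1), we obtain
$$\nu\le4H_0\Lambda\lambda^{1/4}\le12H_0\lambda^{1/8}\le3\nu/4,$$
which is a contradiction.

It follows that $\mu\ge1$ and $H\le4H_0\mu$. So $g$ is $2H_0\mu$-Lipschitz, and
$$y^{(a)}g(s)\ge3\mu/4\qquad\text{whenever }\|s-s_a\|\le1/(8H_0). \tag{C.3}$$

*Step 3: the noise weights are small.* Let $\eta=\sigma_0V/\mu$. Form $\Theta'$ by setting every $u_j''$ to zero and multiplying all remaining weights by $\sqrt{1+\eta}$. This network computes $(s,\zeta)\mapsto(1+\eta)g(s)$, and
$$\|\Theta'\|^2=(1+\eta)(H-Q)\le H+\eta H-Q .$$

On a low-noise example of type $a$, the margin of $\Theta'$ is at least $y^{(a)}g(s_a)+\sigma_0V$. By (C.2), this is at least the margin of $\Theta$. On a high-noise example, (C.3) shows that the margin of $\Theta'$ is at least $3\rho_0\mu/4\ge q\Lambda$, so its loss is at most $\lambda^q$. Hence
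$$L_\lambda(\Theta')\le L_\lambda(\Theta)+\lambda^q+\lambda(\eta H-Q).$$
Near-optimality of $\Theta$ gives $L_\lambda(\Theta')\ge L_\lambda(\Theta)-\lambda^q$. Therefore $Q\le\eta H+2\lambda^{q-1}$.

Put $X=RV/\mu$. Using (C.2), $H\le4H_0\mu$, $\mu\ge1$ and (4.1), we get
$$X^2\le\frac{R^2HQ}{\mu^2}\le16H_0^2\sigma_0R\,X+8H_0R^2\lambda^{q-1}\le\frac X4+\frac18 .$$
Thus $X\le1/2$, that is, $RV\le\mu/2$.

*Step 4: conclusion.* If $\|s-s_a\|\le1/(8H_0)$ and $\|\zeta\|\le R$, then (C.2) and (C.3) give
$$y^{(a)}f^{\rm NN}((s,\zeta);\Theta)\ge3\mu/4-\mu/2>0.$$
Every low-noise or high-noise example of type $a$ is a positive multiple of such a point. Since the network is positively homogeneous in its input, all of them are classified correctly. $\square$

### C.2 Proof of Proposition 4.2

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa(x'^\top x)$ on the unit sphere. The network with margin $\gamma$ can be written as $\sum_jc_j[\bar u_j^\top x]_+$ with $\sum_j|c_j|\le1/2$.

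Suppose that every neuron $[\bar u^\top x]_+$ is uniformly within $\gamma$ of an element of $\mathcal H$ of norm at most $A$. Then some element of norm at most $A/2$ has margin $\gamma/2$. Since $\kappa(1)=1$, the perceptron makes at most $A^2/\gamma^2$ mistakes. A uniformly random one of the $n$ iterates it uses for prediction then has expected error at most $A^2/(\gamma^2n)$. It remains to bound $A$ in two ways.

*Averaging over a cap.* The cap $\{u:\|u\|=1,\ \|u-\bar u\|\le\gamma\}$ has uniform measure $\pi_\gamma\ge(\gamma/3)^d$, by the standard covering bound. The average of $[u^\top x]_+$ over this cap is within $\gamma$ of the neuron. For uniform $u$ on the sphere,
$$\kappa_{\rm relu}(x'^\top x)=2d\,\mathbb E\bigl[[u^\top x']_+[u^\top x]_+\bigr],\qquad \kappa_{\rm grad}(x'^\top x)=2\,x'^\top x\,\Pr[u^\top x'\ge0,\ u^\top x\ge0].$$
In these two feature representations, the cap average has coefficient functions $\mathbf 1_{\rm cap}(u)/(\sqrt{2d}\,\pi_\gamma)$ and $u\mathbf 1_{\rm cap}(u)/(\sqrt2\,\pi_\gamma)$. Each has squared $L^2$ norm at most $1/(2\pi_\gamma)$. One of the two profiles has weight at least $1/2$ in $\kappa$, so we may take $A^2=1/\pi_\gamma\le(3/\gamma)^d$.

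*Polynomial approximation.* By Jackson's theorem, some even polynomial of degree $O(1/\gamma)$ is within $\gamma$ of $|t|$ on $[-1,1]$. Subtract its constant term to obtain $P$. Then $(t+P(t))/2$ is within $\gamma$ of $[t]_+$. Since $P$ is bounded by $3$ on $[-1,1]$, the absolute values of its coefficients sum to $e^{O(1/\gamma)}$. The monomial $(\bar u^\top x)^j$ has norm at most $\kappa_j^{-1/2}$ in $\mathcal H$. By (A.1), we may take $A=e^{O(1/\gamma)}$. $\square$
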